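\documentclass[review]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[toc,page,title]{appendix}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}

\begin{document}
\begin{frontmatter}
\title{M\"obius transformations without closing the support, and their applications to Dempster-Shafer Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Efficient M\"obius Transformations of Chaveroche, Davoine and Cherfaoui work on the focal points of a mass function, i.e.\ on all intersections of its focal sets. There may be exponentially many of them. We show that this closure can be avoided.
First, for every fixed $\varepsilon>0$, a Las Vegas algorithm computes the commonalities of the focal sets, the inverse transform, and Dempster's combination of two sources in expected time $|\Omega|^{O(1)}t^{1+\varepsilon}$. Here $t$ counts only the intersections of $O_\varepsilon(\log|\Omega|)$ focal sets.
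Second, suppose that, for some fixed $k\ge2$ and $\varepsilon>0$, a family of $s$ focal sets has at most $s^{(1-\varepsilon)k}$ $k$-wise intersections and at most as many $k$-wise unions. Then, on a frame of any size, both transforms on the focal sets take deterministic time $O(|\Omega|s^{2-\delta})$ for a constant $\delta>0$. With at most $s^K$ focal points and dual focal points, we obtain $\delta=\Omega(1/(K\log^2K))$. For the zeta transform computed by additions only, this is optimal up to the factor $\log^2K$.
Finally, under the Orthogonal Vectors conjecture, Dempster's rule has no general algorithm that is truly subquadratic in the number of input and output focal sets.
\end{abstract}
\end{frontmatter}

\section{Introduction}

In Dempster-Shafer Theory (DST) \cite{shafer}, a source of evidence puts masses on some subsets of a frame $\Omega$, called its \textit{focal sets}. Most computations on such a source are zeta transforms, M\"obius transforms, or products of these. Their cost is the main obstacle to working with large frames. Throughout, $n=|\Omega|$ and $s$ is the number of focal sets.

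Two classical approaches compete. The \textit{evidence-based} one compares all pairs of focal sets and takes quadratic time. The \textit{powerset-based} one is the Fast M\"obius Transform \cite{kennes}, which takes $O(n2^n)$ operations; the factor $n$ was recently lowered to $n^{1/2+\varepsilon}$ in circuit size \cite{tomar}. Chaveroche, Davoine and Cherfaoui \cite{emt,focal} joined the two in their \textit{Efficient M\"obius Transformations} (EMT). These only visit the \textit{focal points}, i.e.\ the closure of the focal sets under intersection.

Outside DST, Bj\"orklund et al.\ \cite{lattices} built circuits of size $O(n|M|)$ for any intersection-closed family $M$, and these were refined for semimodular lattices in \cite{kkw}. Trimmed inversion \cite{trimmed} works on the upper or lower closure of the support. All these methods pay at least once for each element of a closure, which may be exponentially larger than the support. Without a closure, the problem contains Orthogonal Vectors (OV). Truly subquadratic algorithms are then known under other restrictions, notably $n=O(\log s)$ \cite{awy,cw} or a support of polynomially small width \cite{psp}.

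In this paper, we replace the closure by its first few layers. Write $S^{\wedge k}$ and $S^{\vee k}$ for the families of $k$-wise intersections and unions of the focal sets $S$. We prove three kinds of results.

\begin{itemize}
\item \textit{Logarithmically many intersections are enough} (Theorem \ref{thm:linear}, Corollary \ref{cor:dempster}). For fixed $\varepsilon>0$ and a suitable $k=O_\varepsilon(\log n)$, the transforms on the focal sets and Dempster's rule for two sources take expected time $n^{O(1)}|S^{\wedge k}|^{1+\varepsilon}$. Since $S^{\wedge k}$ consists of focal points, this never exceeds the cost of the EMT by more than a factor $n^{O(1)}|S^{\wedge k}|^{\varepsilon}$. It can be almost linear in $s$ when the focal points are superpolynomially many (Example \ref{ex:gap}).

\item \textit{Quadratic time is only needed for generic families} (Theorem \ref{thm:subq}). If, for one fixed $k\ge 2$, both $|S^{\wedge k}|$ and $|S^{\vee k}|$ fall short of $s^k$ by a fixed power of $s$, the transforms take time $O(ns^{2-\delta})$. In terms of OV, two families of $N$ sets, each with at most $N^{2-\varepsilon}$ pairwise unions, form a truly subquadratic instance in any dimension, up to a factor linear in the dimension. This parallels the algorithms for 3SUM on sets with small sumsets \cite{abf,jinxu}.

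\item \textit{Lower bounds} (Propositions \ref{prop:monotone}, \ref{prop:k} and \ref{prop:dempster}). When both closures have polynomial size, our saving in the exponent is optimal up to logarithmic factors for computations by additions. Under the OV conjecture, $k$ must grow with $1/\varepsilon$ in the first result, and Dempster's rule cannot be made truly subquadratic in its input and output alone.
\end{itemize}

Both algorithms rest on the entropy argument that Gilmer \cite{gilmer} introduced for the union-closed sets conjecture. It shows that a family with few intersections carries little information on the elements that its members rarely miss. Its sharp two-fold form is in \cite{sawin}, and $k$-fold unions were studied in \cite{yuster}; we prove the version that we need. The first algorithm also borrows the reweighting and sampling methods of Clarkson \cite{clarkson} and the recovery of a set from its power sums \cite{eppstein}. Lemma \ref{lem:committee} was suggested by the existence of small stable committees in voting \cite{jmw}. The second algorithm extends the divide-and-conquer method for dominance in logarithmic dimension \cite{ilps,chan}. When $n=O(\log s)$, the algebraic method of \cite{awy,cw} has a better exponent than our second algorithm.

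Section \ref{sec:background} fixes the notation. Section \ref{sec:main} states the main results, Section \ref{sec:discussion} discusses their use and their limits, and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendix.

\section{Background of the method}\label{sec:background}

Let $n=|\Omega|\ge2$. A family is a set of distinct subsets of $\Omega$. For a family $S$ and sets $c,z\subseteq\Omega$, we write
\[
S_c=\{y\in S : y\supseteq c\},\qquad S\wedge z=\{y\cap z : y\in S\}.
\]
The members of $S\wedge z$ are the \textit{traces} of $S$ on $z$.

\subsection{Zeta and M\"obius transforms}

The zeta transform of $f:S\to\mathbb R$ in $(2^\Omega,\supseteq)$ is
\[
g(c)=\sum_{y\in S_c}f(y),\qquad c\subseteq\Omega .
\]
The M\"obius transform recovers $f$ from the values of $g$ on $S$, through
\begin{equation}\label{eq:mobius}
f(y)=g(y)-\sum_{y'\in S,\ y'\supsetneq y}f(y').
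\end{equation}
All sets of one cardinality can be treated together in \eqref{eq:mobius}, from the largest cardinality to the smallest. Hence \textit{one M\"obius transform on $S$ reduces to $n+1$ zeta transforms on $S$}.

\begin{example}
The commonality function $q$ is the zeta transform of the mass function $m$. The conjunctive combination of $m_1$ and $m_2$ is $m_{12}(c)=\sum_{a\cap b=c}m_1(a)m_2(b)$, and its commonality function is $q_1q_2$. Dempster's rule removes the \textit{conflict} $m_{12}(\emptyset)$ and normalizes.
\end{example}

We work on a random access machine and count one unit for each arithmetic operation or comparison on the values of $f$.

\subsection{Sequences of graphs and rectangles}

Suppose that the pairs $(x,y)\in X\times S$ with $x\subseteq y$ are partitioned into rectangles $X'\times S'$. The \textit{weight} of the partition is the sum of the numbers $|X'|+|S'|$. Give each rectangle an auxiliary node, with arrows from $S'$ and arrows to $X'$. This yields a sequence of two graphs that computes $g$ on $X$ by additions only. Its number of arrows is the weight.

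\subsection{Focal points and their layers}

For $k\ge1$, with repetitions allowed, let
\[
S^{\wedge k}=\{y_1\cap\dots\cap y_k : y_j\in S\},\qquad
S^{\vee k}=\{y_1\cup\dots\cup y_k : y_j\in S\}.
\]
Then $S=S^{\wedge1}\subseteq S^{\wedge2}\subseteq\cdots$ and $|S^{\wedge k}|\le|S|^k$. The union of these layers is the set ${}^\wedge S$ of focal points. The dual focal points ${}^\vee S$ are defined in the same way.

\subsection{Entropy}

We write $H$ for Shannon entropy in natural units, and $h(p)=-p\ln p-(1-p)\ln(1-p)$. We use Shearer's inequality \cite{shearer}: if every element of $R$ lies in at least $u$ of the sets $R_1,\dots,R_T\subseteq R$, then every random set $y$ satisfies $u\,H(y\cap R)\le\sum_jH(y\cap R_j)$.

\section{Transformations without closure}\label{sec:main}

\subsection{Preliminary results}

\begin{lemma}[\textit{Rare elements carry little information}]\label{lem:entropy}
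Let $k\ge2$ and $0<\sigma\le1/4$. Put
\[
\theta=\frac{\sigma^2}{k},\qquad \ell=\ln\frac1{2\sigma},\qquad
\kappa=k(1-\sigma)^2\frac{\ell}{\ell+\ln(ek)} .
\]
Let $y$ be a random member of a family $S$, with any distribution, and let $R\subseteq\Omega$.
\begin{enumerate}
\item If $\Pr(i\in y)\le\theta$ for all $i\in R$, then $H(y\cap R)\le\kappa^{-1}\ln|S^{\vee k}|$.
\item If $\Pr(i\notin y)\le\theta$ for all $i\in R$, then $H(y\cap R)\le\kappa^{-1}\ln|S^{\wedge k}|$.
\end{enumerate}
For $\sigma=1/4$, we have $\theta=1/(16k)$ and $\kappa\ge k/(6+3\ln k)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:entropy}.
\end{proof}

An entropy bound says nothing about the unlikely members of a family, and an exact algorithm must account for those too. The next lemma turns it into a bound for all members.

\begin{lemma}[\textit{A few members control all traces}]\label{lem:committee}
Let $k_0\ge2$, $\kappa_0=k_0/(6+3\ln k_0)$ and $d=\lceil32k_0\ln(n+1)\rceil$. For every nonempty family $G$, there is $z\in G^{\wedge d}$ such that
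\[
|G\wedge z|\le16\,|G^{\wedge k_0}|^{40/\kappa_0}.
\]
Such a set can be found deterministically in time polynomial in $n$, $k_0$ and $|G|$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:committee}.
\end{proof}

To see its use, apply it to $G=S_c$. The supersets of $c$ split into few classes according to their trace on $z$, and all these traces lie in $S^{\wedge(d+1)}$. The sums over the classes follow from the values of $g$ at the traces by a small triangular system. So every value of $g$ is a short combination of its values on $S^{\wedge(d+1)}$. The remaining difficulty is to find $z$ without scanning $S_c$, and to compute those values of $g$ in the first place.

\subsection{Main results}

\begin{theorem}[\textit{Almost linear time from few intersections}]\label{thm:linear}
For every $\varepsilon\in(0,1)$, there is a constant $C_\varepsilon$ with the following property. Let $S\neq\emptyset$ and $X$ be families, let $k=\lceil C_\varepsilon\ln n\rceil$ and $t=|S^{\wedge k}|$. There are Las Vegas algorithms, which are not given $t$, that compute:
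\begin{enumerate}
\item the zeta transform of any $f:S\to\mathbb R$ on $X$, in expected time $O_\varepsilon\big(n^{O(1)}(t+|X|)\,t^{\varepsilon}\big)$;
\item the function $f$ from its zeta transform on $S$, in expected time $O_\varepsilon\big(n^{O(1)}t^{1+\varepsilon}\big)$.
\end{enumerate}
The exponent of $n$ is an absolute constant.
\end{theorem}
\begin{proof}
See Appendix \ref{app:linear}.
\end{proof}

\begin{example}\label{ex:gap}
Split $\Omega$ into $\Omega_1$ and $\Omega_2$, of sizes $a$ and $a^2$. Let $S$ consist of all sets that miss at most one element of $\Omega_2$. On $\Omega_2$, these are the negated singletons of \cite{barnett}. We have $s=2^a(a^2+1)$, and all $2^{a+a^2}$ subsets of $\Omega$ are focal points. Yet
\[
t\le2^a(a^2+1)^k=2^{a+O_\varepsilon(\log^2a)}=s^{1+o(1)}.
\]
Thus Theorem \ref{thm:linear} gives time $s^{1+\varepsilon+o(1)}$, against $s^2$ for the evidence-based approach and $s^{\Theta(\log s)}$ for the EMT. The algorithm is not told the split, and the bound holds for every subfamily with $2^{a-o(a)}$ members.
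\end{example}

Theorem \ref{thm:linear} beats quadratic time only when $t$ is below $s^2$. The second theorem covers closures of any polynomial size, and much more, at the price of a condition on unions.

\begin{theorem}[\textit{Subquadratic time for non-generic families}]\label{thm:subq}
Let $X$ and $S$ be families with at most $N$ members each, $N\ge2$. Assume one of the following.
\begin{enumerate}
\item[(a)] For fixed $k\ge2$ and $\varepsilon\in(0,1/2]$, both $|X^{\vee k}|$ and $|S^{\wedge k}|$ are at most $N^{(1-\varepsilon)k}$.
\item[(b)] For fixed $K\ge2$, both $|{}^\vee X|$ and $|{}^\wedge S|$ are at most $N^K$.
\end{enumerate}
Then the pairs $(x,y)\in X\times S$ with $x\subseteq y$ have a partition into rectangles of weight at most $4N^{2-\delta}$. Here $\delta\ge k^{-O(1/\varepsilon)}$ in case (a), and $\delta=\Omega(1/(K\log^2K))$ in case (b).

The partition is found deterministically in time $O(nN^{2-\delta})$, with a constant depending on the fixed parameters. So is the zeta transform of any $f:S\to\mathbb R$ on $X$ and, when $X=S$, its inverse.
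\end{theorem}
\begin{proof}
See Appendix \ref{app:subq}.
\end{proof}

Complementing the members of $S$ turns inclusion into disjointness and gives the following.

\begin{corollary}\label{cor:ov}
Let $X,Y$ be families with at most $N$ members each. Suppose that $|X^{\vee k}|$ and $|Y^{\vee k}|$ are at most $N^{(1-\varepsilon)k}$, for fixed $k\ge2$ and $\varepsilon\in(0,1/2]$. Then, for any $f:Y\to\mathbb R$, the sums $\sum_{y\cap x=\emptyset}f(y)$ for all $x\in X$ can be computed in deterministic time $O(nN^{2-\delta})$.
\end{corollary}

\section{Discussions}\label{sec:discussion}

\subsection{General usage}

Complementing all sets exchanges $\wedge$ and $\vee$, so both theorems have duals in $(2^\Omega,\subseteq)$. They also hold in any finite distributive lattice whose elements are given by the join-irreducible elements below them. This representation preserves meets and joins, and $n$ becomes the number of join-irreducible elements.

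In case (b) of Theorem \ref{thm:subq}, the saving cannot be much larger for any method that only adds.

\begin{proposition}\label{prop:monotone}
Let $K\ge25$ be an integer. For all large $N$, there are families $X,S$ with $N$ members each, on a frame with $2^n\le N^K$, for which every circuit of additions computing the zeta transform on $X$ has $\Omega_K(N^{2-24/K})$ gates. The same bound holds for the zeta transform from $X\cup S$ to $X\cup S$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:monotone}.
\end{proof}

The other lower bounds are conditional. The \textit{OV conjecture} states that, for every $\eta>0$, there is a constant $c$ with the following property: no randomized algorithm decides in time $O(N^{2-\eta})$ whether two families of $N$ subsets of a frame of size $c\log_2N$ contain a disjoint pair. It follows from the randomized Strong Exponential Time Hypothesis \cite{williams}.

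\begin{proposition}\label{prop:k}
Assume the OV conjecture. For fixed $k\ge1$ and $0<\eta<1/k$, no algorithm computes the zeta transform on $X$ in time $n^{O(1)}(t+|X|)\,t^{1/k-\eta}$ for all $S$ and $X$, where $t=|S^{\wedge k}|$.
\end{proposition}
\begin{proof}
Given an OV instance $X,Y$, split the complements of the members of $Y$ into $O(N^{1-1/k})$ families $S$ of size at most $N^{1/k}$. Each has $t\le N$. Their zeta transforms for $f=1$ reveal whether a disjoint pair exists, in total time $N^{2-\eta+o(1)}$.
\end{proof}

\subsection{Dempster-Shafer Theory}

The two theorems and their duals give the transformations between masses and commonalities, and between masses and implicabilities, on the focal sets. Corollary \ref{cor:ov} gives the conflict between two sources. For $k=2$, its hypothesis says that the disjunctive combination of each source with itself has truly subquadratically many focal sets.

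For the full combination, let $\mathcal F_1,\mathcal F_2,\mathcal F_{12}$ be the families of focal sets of $m_1,m_2,m_{12}$, and let $N=|\mathcal F_1|+|\mathcal F_2|+|\mathcal F_{12}|$.

\begin{corollary}[\textit{Dempster's rule}]\label{cor:dempster}
The conjunctive combination $m_{12}$, and hence Dempster's rule when it is defined, can be computed:
\begin{enumerate}
\item in expected time $O_\varepsilon(n^{O(1)}t^{1+\varepsilon})$, where $t=|(\mathcal F_1\cup\mathcal F_2)^{\wedge2k}|$ and $\varepsilon,k$ are as in Theorem \ref{thm:linear};
\item in deterministic time $O(n^2N^{2-\delta})$, if $T=\mathcal F_1\cup\mathcal F_2\cup\mathcal F_{12}$ satisfies $|T^{\wedge k}|,|T^{\vee k}|\le N^{(1-\varepsilon)k}$, with $k,\varepsilon,\delta$ as in Theorem \ref{thm:subq}(a).
\end{enumerate}
\end{corollary}
\begin{proof}
We find the support one element at a time, as is done for sparse convolution in \cite{bfn}. Let $\Omega_i=\{\omega_1,\dots,\omega_i\}$, and let $m^i$ be obtained from $m$ by moving the mass of each $y$ to $y\cap\Omega_i$. Then $m_{12}^i$ is the combination of $m_1^i$ and $m_2^i$. Masses are nonnegative, so its support is $\mathcal F_{12}\wedge\Omega_i$. This support lies in
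\[
D_i=\{u,\ u\cup\{\omega_i\} : u\in\mathcal F_{12}\wedge\Omega_{i-1}\}.
\]
For $i=1,\dots,n$, compute the commonalities of $m_1^i$ and $m_2^i$ on $D_i$, multiply them, invert on $D_i$ and discard the zero masses.

Taking traces creates no additional $k$-wise unions or intersections. Moreover,
\[
|D_i|\le2|\mathcal F_{12}|,\qquad |D_i^{\wedge k}|\le2|\mathcal F_{12}^{\wedge k}|,\qquad |D_i^{\vee k}|\le2|\mathcal F_{12}^{\vee k}|.
\]
Since $\mathcal F_{12}^{\wedge k}\subseteq(\mathcal F_1\cup\mathcal F_2)^{\wedge2k}$, Theorem \ref{thm:linear} gives the first bound.

For the second, $N$ is unknown, so we try $N'=2,4,8,\dots$ in its place. We abandon an attempt if a family has more than $N'$ members or if the procedure of Appendix \ref{app:subq} stops. An attempt costs $O(n^2N'^{\,2-\delta})$, and it succeeds once $N'\ge2N$, because $(1-\varepsilon)k\ge1$.
\end{proof}

Nonnegative convolution over the integers takes time nearly linear in its input and output \cite{bfn}. Dempster's rule behaves differently, so some structural parameter is needed in Corollary \ref{cor:dempster}.

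\begin{proposition}\label{prop:dempster}
Assume the OV conjecture. For no $\eta>0$ can the conjunctive combination be computed in time $n^{O(1)}N^{2-\eta}$ for all pairs of sources.
\end{proposition}
\begin{proof}
We may assume $\eta<1$. We use a standard block encoding. Take an OV instance $X,Y$ with $M$ sets on each side and $c\log_2M$ elements. Cut its frame into $w=\lceil(c/b)\log_2M\rceil$ blocks of size at most $b=\lceil8c/\eta\rceil$. The new frame consists of the pairs $(J,u)$, where $J$ is a block and $u\subseteq J$. It has size $O(\log M)$. Put
\[
\hat x=\{(J,x\cap J)\}_J,\qquad \hat y=\{(J,u) : u\cap y=\emptyset\}.
\]
Then $x\cap y=\emptyset$ if and only if $\hat x\subseteq\hat y$.

Let $m_1$ and $m_2$ be uniform on the sets $\hat x$ and $\hat y$. Every $\hat x$ has size $w$, so a disjoint pair exists exactly when $m_{12}$ has a focal set of size $w$. Also $|\mathcal F_{12}|\le M2^w\le2M^{1+\eta/8}$. The supposed algorithm would therefore solve OV in time $O(M^{2-\eta/2})$, for every $c$.
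\end{proof}

\section{Conclusion}\label{sec:conclusion}

Exact transforms and Dempster's rule can be computed without listing the focal points. Logarithmically many layers of intersections give almost linear time in their number. A polynomial shortage of both unions and intersections, in any one fixed layer, gives truly subquadratic time.

These are asymptotic results, and we have not tried to make their constants practical. They do not cover the conjunctive decomposition, whose output may involve every focal point. Two questions remain open. We do not know whether the factor $\ln n$ in Theorem \ref{thm:linear} can be removed, since Proposition \ref{prop:k} only forces $k\ge1/\varepsilon$. Nor do we know whether Theorem \ref{thm:subq} holds without its condition on unions.

\begin{appendices}
\section{Proofs}

\subsection{Lemma \ref{lem:entropy}}\label{app:entropy}

\begin{proof}
We start with a pointwise inequality. For $p_1,\dots,p_k\in[0,1]$, put
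\[
u=1-\prod_j(1-p_j),\qquad v=\sum_jp_j,\qquad J=\{j : v-p_j\le\sigma\}.
\]
We claim that
\begin{equation}\label{eq:pointwise}
h(u)\ \ge\ (1-\sigma)\frac{\ell}{\ell+\ln(ek)}\sum_{j\in J}h(p_j).
\end{equation}
Concavity gives $h(\lambda p)\ge\lambda h(p)$ for $\lambda\in[0,1]$. The case $v=0$ is trivial.

Suppose that $0<v\le2\sigma$. Then $(1-\sigma)v\le v-v^2/2\le u\le v\le1/2$, so
\[
h(u)\ge(1-\sigma)h(v)\ge(1-\sigma)\,v\ln(1/v).
\]
On the other hand, $h(p)\le p\ln(e/p)$ and Jensen's inequality give $\sum_jh(p_j)\le v\ln(ek/v)$. As $\ln(1/v)\ge\ell$, inequality \eqref{eq:pointwise} follows.

Suppose that $v>2\sigma$. Two distinct indices $j,j'\in J$ would give $v\le(v-p_j)+(v-p_{j'})\le2\sigma$, so $|J|\le1$. If $j\in J$, then $1-u=\lambda(1-p_j)$ with $\lambda=\prod_{j'\ne j}(1-p_{j'})\ge1-\sigma$. Hence $h(u)\ge(1-\sigma)h(p_j)$, which proves \eqref{eq:pointwise}.

Now let the $p_j$ be independent and identically distributed, with mean at most $\theta$. The event $j\in J$ is independent of $p_j$. By Markov's inequality, it has probability at least $1-k\theta/\sigma=1-\sigma$. Therefore
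\begin{equation}\label{eq:mean}
\mathbb E\,h(u)\ge\kappa\,\mathbb E\,h(p_1).
\end{equation}

For the first statement, let $A_1,\dots,A_k$ be independent copies of $y\cap R$, and let $U$ be their union. Order $R$. Let $p_{j,i}$ be the probability that $i\in A_j$, given the restriction of $A_j$ to the earlier elements. For fixed $i$, these variables are independent and identically distributed, with mean at most $\theta$. The earlier bits of $U$ are determined by the earlier bits of the $A_j$. So the chain rule and \eqref{eq:mean} give
\[
H(U)\ge\sum_{i\in R}\mathbb E\,h\Big(1-\prod_j(1-p_{j,i})\Big)\ge\kappa\sum_{i\in R}\mathbb E\,h(p_{1,i})=\kappa H(y\cap R).
\]
Since $U$ takes at most $|S^{\vee k}|$ values, the first statement follows. The second is the first applied to complements. The bound for $\sigma=1/4$ holds because $(9/16)\ln2>1/3$ and $\ln2+\ln(ek)<2+\ln k$.
\end{proof}

\subsection{Lemma \ref{lem:committee}}\label{app:committee}

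\begin{proof}
Put $\theta=1/(16k_0)$, $H_0=\kappa_0^{-1}\ln|G^{\wedge k_0}|$ and $T=\lceil10\log_2|G|\rceil+1$. Give every member of $G$ weight $1$, and perform $T$ rounds.

In round $j$, let $\mu_j$ be the distribution proportional to the weights, and let
\[
R_j=\{i\in\Omega : \mu_j(i\notin y)\le\theta\}.
\]
By Lemma \ref{lem:entropy}, the trace $y\cap R_j$ has entropy at most $H_0$ under $\mu_j$. Select traces in order of decreasing probability until their total probability reaches $9/10$. By Markov's inequality, the traces of probability at least $e^{-10H_0}$ already reach this total. So at most $e^{10H_0}$ traces are selected. Call $y$ \textit{bad} in round $j$ if its trace is not selected, and double the weights of the bad members.

Each round multiplies the total weight by at most $1.1$. Hence each member is bad in at most $\log_2|G|+T\log_2 1.1\le T/4$ rounds.

Let $R$ be the set of elements that lie in at least $T/2$ of the sets $R_j$, and put $L=\ln|G\wedge R|$. Choose one member of $G$ for each trace on $R$, and let $y$ be uniform among those chosen. Then $H(y\cap R)=L$. Conditioning on whether $y$ is bad gives
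\[
H(y\cap R\cap R_j)\le\ln2+10H_0+L\cdot\Pr(y\text{ is bad in round }j).
\]
Summing over $j$ and applying Shearer's inequality, we get $TL/2\le T(\ln2+10H_0+L/4)$. Thus $|G\wedge R|\le16e^{40H_0}$.

Under the average of the $\mu_j$, every element outside $R$ is missed with probability at least $\theta/2$. So for every $E\subseteq\Omega\setminus R$, some member of $G$ misses at least a fraction $\theta/2$ of $E$. Choose $d$ members greedily in this way, each time taking for $E$ the elements outside $R$ that lie in all members chosen so far. Their intersection $z$ has at most $ne^{-d\theta/2}<1$ elements outside $R$. Hence $z\subseteq R$ and $|G\wedge z|\le|G\wedge R|$. The procedure does not need to know $H_0$, and it runs in polynomial time.
\end{proof}

\subsection{Theorem \ref{thm:linear}}\label{app:linear}

\begin{proof}
By \eqref{eq:mobius}, it suffices to prove the first statement. Let $r$ and $k_0$ be large integers depending only on $\varepsilon$, to be fixed at the end. Take $d$ and $\kappa_0$ from Lemma \ref{lem:committee}, and choose $C_\varepsilon$ so that $k\ge rd+1$. Let $s=|S|\le t$. A run of the algorithm uses a guess $\tau\ge s$ for $t$, and the parameters
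\[
Q=\lceil16\tau^{40/\kappa_0}\rceil,\qquad p=2^{-\lceil\log_2(4s)/r\rceil},\qquad D=8nrQ/p .
\]

\textit{Blocks.} Order $\Omega$. For $0\le e\le n$, a \textit{block of depth $e$} is a nonempty class of members of $S$ with the same trace on the first $e$ elements. The block of depth $0$ is $S$, and the blocks of depth $n$ are singletons. Every other block, like $S$, is the disjoint union of one or two blocks of the next depth, its \textit{children}.

An intersection of members of a block $B$ of depth $e$ has their common trace on the first $e$ elements. So the families $B^{\wedge k}$, for the blocks of one depth, are disjoint subfamilies of $S^{\wedge k}$.

\textit{Samples.} Put $S^{(r)}=S$. Obtain $S^{(j)}$ from $S^{(j+1)}$ by keeping each member independently with probability $p$. Call the samples \textit{good} if $S^{(0)}=\emptyset$ and if, for each $j<r$, every family of the form
\begin{equation}\label{eq:violators}
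\{y\in B_c\cap S^{(j+1)} : y\cap z\notin\mathcal U\}
\end{equation}
with more than $D$ members meets $S^{(j)}$. Here $B$ is any block, $c,z\subseteq\Omega$, and $\mathcal U$ is any family with at most $rQ$ members.

We have $\Pr(S^{(0)}\ne\emptyset)\le sp^r\le1/4$. Given $S^{(j+1)}$, there are at most $2^{6nrQ}$ families \eqref{eq:violators}. Each one with more than $D$ members misses $S^{(j)}$ with probability at most $e^{-pD}=e^{-8nrQ}$. By a union bound, the samples are good with probability at least $1/2$.

\textit{Sketches.} Label the members of $S$ by $1,\dots,s$. The \textit{sketch} $\phi(W)$ of $W\subseteq S$ consists of $\sum_{y\in W}f(y)$ and of components $\phi_1(W),\dots,\phi_r(W)$. The component $\phi_j(W)$ lists the sums of the powers $0,1,\dots,D$ of the labels in $W\cap S^{(j)}$. Sketches are additive over disjoint unions.

From $\phi_j(W)$ we read $|W\cap S^{(j)}|$. If this number is at most $D$, we can \textit{decode} $W\cap S^{(j)}$ in time $(nD)^{O(1)}$. Indeed, Newton's identities give the monic polynomial whose roots are its labels, and these integer roots are found by bisection with Sturm sequences.

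\textit{The table.} A \textit{key} is a pair $(B,u)$, where $B$ is a block and $u$ is either $\emptyset$, a member of $B^{\wedge k}$, or such a member with one element added. There are $O(n^2t)$ keys, by the disjointness noted above. The \textit{entry} of this key is $\phi(B_u)$.

We describe a procedure $\textsc{Query}(B,c)$ that returns $\phi(B_c)$ for any $c\subseteq\Omega$, using only entries of the block $B$. Entries are computed when first requested, and then stored. At depth $n$ this is immediate. Otherwise, the entry of $(B,u)$ is the sum of $\textsc{Query}(B',u)$ over the children $B'$ of $B$. The recursion is thus well founded. The required values $g(x)$ are read from $\textsc{Query}(S,x)$ for $x\in X$.

The procedure starts from the entry $\phi(B_\emptyset)$ and adds the elements of its argument one at a time. It is enough to show how to pass from $\phi(B_c)$ to $\phi(B_{c\cup\{i\}})$. Write $F=B_c$.

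\textit{Step 1: finding the traces of $F$.} For $j=0,\dots,r$, we maintain a set $z$ and a family $\mathcal U$ such that
\begin{itemize}
\item $z$ is an intersection of at most $jd$ members of $F$, the empty intersection being $\Omega$;
\item $(F\cap S^{(j)})\wedge z\subseteq\mathcal U\subseteq F\wedge z$ and $|\mathcal U|\le jQ$.
\end{itemize}
In particular, every $u\in\mathcal U$ satisfies $c\subseteq u\subseteq z$ and lies in $B^{\wedge k}$. We start with $z=\Omega$ and $\mathcal U=\emptyset$.

To pass from $j$ to $j+1$, let $V$ be the family \eqref{eq:violators}. It is disjoint from $S^{(j)}$, so $|V|\le D$ when the samples are good. We list $V$ as explained in Step 2. If it is empty, nothing changes. Otherwise, apply Lemma \ref{lem:committee} to $V$, obtaining $z'$, and replace
\[
z\ \text{ by }\ z\cap z',\qquad \mathcal U\ \text{ by }\ (\mathcal U\wedge z')\cup\big(V\wedge(z\cap z')\big).
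\]
If $\tau\ge t$, then $|V\wedge z'|\le Q$, because $V^{\wedge k_0}\subseteq S^{\wedge k}$. Both properties are preserved. At the end, $\mathcal U=F\wedge z$ and $|\mathcal U|\le rQ$.

\textit{Step 2: listing $V$.} For $u\in\mathcal U$, let $W^u=\{y\in F\cap S^{(j+1)} : y\cap z=u\}$. Whenever $c\subseteq u'\subseteq z$, the family $B_{u'}\cap S^{(j+1)}$ is the disjoint union of $V_{u'}$ and of the classes $W^u$ with $u\supseteq u'$. Hence
\begin{equation}\label{eq:classes}
\phi_{j+1}(B_{u'})=\phi_{j+1}(V_{u'})+\sum_{u\in\mathcal U,\ u\supseteq u'}\phi_{j+1}(W^u).
\end{equation}

We compute the sketches $\phi_{j+1}(W^u)$ in order of decreasing $|u|$. Fix $u$. For each $i'\in z\setminus u$, apply \eqref{eq:classes} with $u'=u\cup\{i'\}$. Its left side comes from an entry, and all terms of the sum are already known. This gives $\phi_{j+1}(V_{u\cup\{i'\}})$, which we decode.

A member of $V_u$ has a trace on $z$ strictly larger than $u$. So $V_u$ is the union of the families just decoded. Now \eqref{eq:classes} with $u'=u$ gives $\phi_{j+1}(W^u)$. Once all classes are known, \eqref{eq:classes} with $u'=c$ gives $\phi_{j+1}(V)$, which we decode.

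\textit{Step 3: adding the element $i$.} With the final $z$ and $\mathcal U$, put $Z^u=\{y\in F : y\cap z=u,\ i\in y\}$. For each $u'\in\mathcal U$,
\[
\phi(B_{u'\cup\{i\}})=\sum_{u\in\mathcal U,\ u\supseteq u'}\phi(Z^u).
\]
The left sides are entries and the system is unitriangular. We solve it and return $\phi(B_{c\cup\{i\}})=\sum_u\phi(Z^u)$.

\textit{Correctness and cost.} A run aborts if $S^{(0)}\ne\emptyset$, if a family to be decoded has more than $D$ members, or if $|V\wedge z'|>Q$. These events are detected exactly, and a run that does not abort is correct. When $\tau\ge t$, a run aborts with probability at most $1/2$.

Each entry is computed at most once, so a run makes $O(n^2t+|X|)$ calls to $\textsc{Query}$. Apart from the computation of new entries, a call takes time $(nD)^{O(1)}$, with an absolute exponent. Since $D=O_\varepsilon(n\tau^{40/\kappa_0+1/r})$, we can fix $r$ and $k_0$ so that a run takes time
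\[
O_\varepsilon\big(n^{O(1)}(t+|X|)\,\tau^{\varepsilon}\big).
\]
Start with $\tau=s$. After each abort, double $\tau$ and draw new samples. The costs grow by a factor $2^\varepsilon<2$, while the probability of continuing is at most $1/2$ once $\tau\ge t$. The expected total time is therefore as claimed.
\end{proof}

\subsection{Theorem \ref{thm:subq}}\label{app:subq}

\begin{proof}
\textit{Parameters.} We choose $k,\sigma$ in Lemma \ref{lem:entropy} and a number $\gamma\in(0,1/8]$ such that
\begin{equation}\label{eq:params}
\theta\le2\gamma,\qquad \kappa^{-1}\ln\max\big(|X^{\vee k}|,|S^{\wedge k}|\big)\le(1-4\gamma)\ln N .
\end{equation}

In case (a), take $\sigma=\frac12(ek)^{-4/\varepsilon}$ and $\gamma=\varepsilon/8$. Then $2\sigma\le\varepsilon/4$ and $\ln(ek)/\ell=\varepsilon/4$, so $\kappa\ge(1-\varepsilon/2)k$. This gives \eqref{eq:params}, as $1-\varepsilon\le(1-\varepsilon/2)^2$.

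In case (b), take $\sigma=1/4$, $\gamma=1/8$, and the least $k\ge2$ with $k/(6+3\ln k)\ge2K$. Then $k=O(K\log K)$, and \eqref{eq:params} holds again.

In both cases, put
\[
\eta=\frac{\theta}{3+\ln(1/\theta)},\qquad \delta=\gamma\eta .
\]
These values of $\delta$ are of the stated orders.

\textit{The recursion.} We process \textit{boxes} $X'\times S'$, starting with $X\times S$. The \textit{area} of a box is $|X'||S'|$. A box of area at most $N^{2-\gamma}$ is a \textit{leaf}. In a leaf we test all pairs, and each pair with $x\subseteq y$ becomes a rectangle.

In any other box, $|X'|$ and $|S'|$ exceed $N^{1-\gamma}$. We will find $X''\subseteq X'$ and $S''\subseteq S'$, of relative sizes $\alpha,\beta\ge\theta$, and settle all pairs in $X''\times S''$. We then recurse on
\[
(X'\setminus X'')\times S'\qquad\text{and}\qquad X''\times(S'\setminus S'').
\]

Suppose first that some element $i$ belongs to at least a fraction $\theta$ of $X'$ and is missed by at least a fraction $\theta$ of $S'$. Take $X''=\{x\in X' : i\in x\}$ and $S''=\{y\in S' : i\notin y\}$. No pair in $X''\times S''$ has $x\subseteq y$, so there is nothing to do.

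Otherwise, let $R$ be the set of elements that belong to less than a fraction $\theta$ of $X'$. Every element outside $R$ is missed by less than a fraction $\theta$ of $S'$. Group the members of $X'$ by $x\cap R$, and those of $S'$ by $y\setminus R$. Let $X''$ and $S''$ be the unions of the groups with at least $N^\gamma$ members.

For $x$ uniform in $X'$, Lemma \ref{lem:entropy} and \eqref{eq:params} give $H(x\cap R)\le(1-4\gamma)\ln N$. A trace coming from $X'\setminus X''$ has probability below $N^{-(1-2\gamma)}$. Hence $(1-\alpha)(1-2\gamma)\le1-4\gamma$, and so $\alpha\ge2\gamma\ge\theta$. The second part of Lemma \ref{lem:entropy} gives $\beta\ge\theta$ in the same way. (On an input that violates the hypothesis, the procedure stops if $\alpha<\theta$ or $\beta<\theta$. The time bound below still applies.)

Consider a group $P\subseteq X''$ with $x\cap R=u$, and a group $P'\subseteq S''$ with $y\setminus R=w$. On $P\times P'$,
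\[
x\subseteq y\iff x\setminus R\subseteq w\ \text{ and }\ u\subseteq y .
\]
The first condition depends only on $x$ and the second only on $y$. So these pairs form a single rectangle. It is found in time $O(n(|P|+|P'|))$, and its weight is at most $|P|+|P'|\le2|P||P'|N^{-\gamma}$. The products $P\times P'$ are pairwise disjoint over the whole recursion. Thus all these rectangles have total weight at most $2N^{2-\gamma}$.

\textit{The leaves.} For $\alpha,\beta\in[\theta,1]$, we have
\[
(1-\alpha)^{1-\eta}+\big(\alpha(1-\beta)\big)^{1-\eta}
\le1-(1-\eta)\alpha+\alpha\,\theta^{-\eta}e^{-(1-\eta)\theta}\le1 .
\]
The last step holds because
\[
\eta\ln(1/\theta)-(1-\eta)\theta=-3\eta+\eta\theta\le-2\eta\le\ln(1-\eta).
\]
So the sum of $(\text{area})^{1-\eta}$ over the current boxes never increases. Over the leaves, it is at most $N^{2(1-\eta)}$. Each leaf has area at most $N^{2-\gamma}$, so their total area is at most
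\[
N^{2(1-\eta)}N^{(2-\gamma)\eta}=N^{2-\delta}.
\]
The total weight is at most $2N^{2-\gamma}+2N^{2-\delta}\le4N^{2-\delta}$.

\textit{Time.} The boxes at one depth are disjoint, so at most $N^\gamma$ of them are not leaves. Each step multiplies the area by at most $1-\theta$, so the depth is at most $1+\theta^{-1}\ln N$. Computing the frequencies and the groups of a box takes time $O(nN)$, by radix sorting. Together with the leaves and the rectangles, the total time is $O(nN^{2-\delta})$.

The partition computes the zeta transform with $O(N^{2-\delta})$ additions. When $X=S$, using it $n+1$ times computes the inverse, by \eqref{eq:mobius}.
\end{proof}

\subsection{Proposition \ref{prop:monotone}}\label{app:monotone}

\begin{proof}
We use a bound due to Nechiporuk, Mehlhorn and Pippenger (see \cite{jukna}). If a Boolean matrix has $E$ ones and no $K\times K$ submatrix of ones, then every circuit of additions computing its product with a vector has at least $E/(K-1)^2$ wires.

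Let $n=\lfloor K\log_2N\rfloor$ and $\alpha=4/K$. Draw $N$ sets $x$ that contain each element with probability $\alpha$, and $N$ sets $y$ that miss each element with probability $\alpha$, all independently. The expected number of pairs with $x\subseteq y$ is $N^2(1-\alpha^2)^n\ge N^{2-24/K}$.

For $K$ sets $x$ to be contained in $K$ sets $y$, each element must lie in none of the former or in all of the latter. So the probability that such sets exist is at most
\[
N^{2K}\big(2(1-\alpha)^K\big)^n\le N^{2K}16^{-n}=O(N^{-2K}).
\]
The probability that two sets on the same side coincide is at most $N^2e^{-\alpha n}=O(N^{-3})$. The outcomes with either defect contribute $O(1/N)$ to the expected number of pairs.

Hence some outcome has neither defect and has $\Omega(N^{2-24/K})$ pairs. A circuit with $G$ binary additions has at most $2G+N$ wires, which gives the bound. A circuit for $X\cup S$ yields one for $X$ and $S$ by setting the inputs outside $S$ to zero.
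\end{proof}
\end{appendices}

\end{document}
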